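# Separation of instantaneous mixtures of pairwise independent sources: a necessary and sufficient tail condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study blind separation of a linear instantaneous mixture when the sources and the outputs are only pairwise independent. For mutually independent sources, the Darmois–Skitovich theorem says that only Gaussian sources can remain mixed. We determine what replaces the Gaussian law. A source $a$ can remain mixed only if $\mathbb P(|a|>\Lambda x)\le \mathbb P(a>x)\,\mathbb P(a<-x)$ for some $\Lambda$ and all large $x$. No moment is assumed, and the other sources have arbitrary laws. Conversely, every law with monotone tails that satisfies this inequality, and in particular every bounded law, is exactly the law of a source that remains mixed in some pairwise independent system. Pairwise independence therefore always recovers Student, stable, lognormal, exponential and Poisson sources. It can fail for Laplace, logistic, uniform and finite-alphabet sources.

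**Keywords:** Blind source separation, Dependent sources, Independent Component Analysis (ICA), Pairwise independence, Darmois–Skitovich theorem

## 1 Introduction

Independent component analysis (ICA) rests on a theorem of Comon [1], derived from that of Darmois and Skitovich [2,3]. If the sources are mutually independent and the outputs of an invertible linear system are pairwise independent, then every non-Gaussian source is recovered. This justifies the many algorithms which process the outputs two at a time. The theorem assumes more about the sources than these algorithms ask of the outputs.

Castella, Rafi, Comon and Pieczynski [4] showed that this gap matters. Using sources considered in [5], they exhibited four pairwise independent binary signals for which separation fails. Their example leaves open which sources are affected.

More recent studies relax independence by imposing zeros on a moment or cumulant tensor [6-8]. The closest is that of Ribot, Seigal and Zwiernik [8], who prove identifiability under pairwise mean independence when a cumulant tensor of the source vector is sufficiently general. Such conditions require finite moments and concern all the sources together. They do not identify the laws which guarantee, on their own, that a source is recovered. Heavy tails [9] and non-negativity [10] have also been studied, for mutually independent sources.

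In a first part of the article, we show that pairwise independence recovers every source whose tails violate a simple inequality. The proof uses an iteration of tail bounds which is classical in characterizations of the Gaussian law ([11] and [12, Section 1.3]).

In a second part, we prove the converse for every law with monotone tails. This requires a probability measure with one prescribed, possibly discrete, marginal, whose two-dimensional marginals are exact products in two different bases. Sums of pairwise independent variables are known to be able to violate the central limit theorem [13]. Here the sum must have an exactly prescribed law and must also belong to a second pairwise independent basis.

Section 2 gives the model and the main result. Section 3 proves the positive part and Section 4 gives elementary counterexamples. The general construction is in Section 5, and Section 6 concludes.

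## 2 Mixture model

### 2.1 Linear mixture

The observations are $\mathbf x=\mathbf A\mathbf s$, where $\mathbf s$ is a vector of $N$ real sources. A separating matrix $\mathbf B$ yields the outputs $\mathbf y=\mathbf G\mathbf s$, with $\mathbf G\triangleq\mathbf B\mathbf A$. We assume:

> **A1.** The components of $\mathbf s$ are non-constant and pairwise independent.
>
> **A2.** The matrix $\mathbf G$ is invertible and the components of $\mathbf y$ are pairwise independent.

The source $s_i$ is *extracted* if, for some $j$, the entry $G_{ji}$ is the only non-zero entry of its row and of its column. The matrix $\mathbf G$ is *trivial* if all sources are extracted.

A non-degenerate law $\mu$ is *extractable* if, for every $N$ and every system satisfying A1 and A2, each source with law $\mu$ is extracted. With mutual independence in A1, the extractable laws would be exactly the non-Gaussian ones.

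### 2.2 Tail condition and main result

For a random variable $a$ with law $\mu$, consider the condition

$$\exists\,\Lambda>1:\qquad \mathbb P(|a|>\Lambda x)\le \mathbb P(a>x)\,\mathbb P(a<-x)\quad\text{for all large }x. \tag{T}$$

It is invariant under affine changes of $a$, and it holds for every bounded variable.

We say that $\mu$ has *monotone tails* if, for some $x_0>0$, it has a non-increasing density on $(x_0,\infty)$ and a non-decreasing density on $(-\infty,-x_0)$. These densities may vanish, and $\mu$ is arbitrary on $[-x_0,x_0]$.

**Theorem 1.** *Let $\mu$ be a non-degenerate law.*

*(i) If $\mu$ violates (T), then it is extractable.*

*(ii) If $\mu$ has monotone tails and satisfies (T), then it is not extractable. More precisely, for every sufficiently large $N=2^n$, there is a system satisfying A1 and A2 in which one source has law $\mu$, the other sources are non-Gaussian, and all entries of $\mathbf G$ equal $\pm N^{-1/2}$.*

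Among laws with monotone tails, extractability thus depends on the tails only. Table 1 lists common cases.

**Table 1 Status of common laws under pairwise independence**

| Laws | Extractable |
|---|---|
| Student, Cauchy, non-Gaussian stable | yes |
| Unbounded on exactly one side (exponential, gamma, Rayleigh, Poisson, lognormal, Pareto) | yes |
| Gumbel | yes |
| Bounded (uniform, any finite alphabet) | no |
| Laplace, logistic, generalized Gaussian, finite Gaussian mixtures | no |

## 3 Sources for which pairwise independence is sufficient

Assumptions A1 and A2 hold throughout this section.

### 3.1 Preliminary results

**Lemma 1.** *There is a constant $D$ such that, for every $i$ and every Borel set $S$,*

$$\mathbb P\big(s_i\in S,\ |y_j-G_{ji}s_i|\le D\text{ for all }j\big)\ge\tfrac12\,\mathbb P(s_i\in S).$$

*The same holds with $\mathbf s$ and $\mathbf y$ exchanged and $\mathbf G$ replaced by $\mathbf G^{-1}$.*

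*Proof.* Choose $D_0$ with $\sum_m\mathbb P(|s_m|>D_0)\le1/2$. Conditioning on $s_i\in S$ does not change the law of any single $s_m$, $m\ne i$. By the union bound, these sources are all bounded by $D_0$ with conditional probability at least $1/2$. The argument for $\mathbf y$ is identical. □

If $G_{ji}$ and $G_{j'i}$ are non-zero with $j\neq j'$, the independence of $y_j$ and $y_{j'}$ then gives

$$\mathbb P(|s_i|>x)\le2\,\mathbb P(|y_j|>|G_{ji}|x-D)\ \mathbb P(|y_{j'}|>|G_{j'i}|x-D). \tag{1}$$

**Lemma 2.** *Every source which is not extracted has moments of all orders.*

*Proof.* We use induction on $N$, the case $N=1$ being clear.

Suppose first that every column of $\mathbf G$ has at least two non-zero entries. The same is then true of $\mathbf G^{-1}$. Let $M(x)$ be the largest of the numbers $\mathbb P(|s_i|>x)$ and $\mathbb P(|y_j|>x)$. By (1) and its counterpart for $\mathbf G^{-1}$, we have $M(\Lambda x)\le2M(x)^2$ for some $\Lambda$ and all large $x$. Hence $2M(\Lambda^mx)\le(2M(x))^{2^m}$, and all moments are finite.

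Suppose now that column $i$ has a single non-zero entry, say $G_{ji}=1$. Deleting $s_i$ and $y_j$ leaves a smaller system satisfying A1 and A2. Write $y_j=s_i+w$, where $w$ is a combination of the other sources. It suffices to show that all coefficients of $w$ vanish.

Assume that a source $s_m$ of infinite variance appears in $w$. It is extracted in the smaller system, so it is proportional to an output other than $y_j$ and is independent of $y_j$. Lemma 1 then gives $\mathbb P(|y_j|>|G_{jm}|x-D)\ge1/2$ for all $x$, which is impossible.

Thus $w$ is a combination of finite-variance sources other than $s_i$. By the induction hypothesis, it is also a combination of finite-variance outputs other than $y_j$. With $\bar w=w-\mathbb Ew$, pairwise independence gives, for every bounded $\varphi$,

$$\mathbb E\big\{[\varphi(y_j)-\varphi(s_i+\mathbb Ew)]\,\bar w\big\}=0.$$

Let $\varphi$ clip its argument at $\pm r$, and let $r\to\infty$. The bracket tends to $\bar w$ and is bounded by $|\bar w|$, so $\mathbb E\bar w^2=0$. The sources in $w$ are uncorrelated and non-constant, so their coefficients vanish. □

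The non-extracted sources and the outputs containing them form a square subsystem. By Lemma 2, these variables can be centered and scaled to unit variance. The matrix of the subsystem is then orthogonal, with at least two non-zero entries in each row and column. We call it the *reduced system*.

### 3.2 Extraction of a source

The next result contains Theorem 1(i).

**Proposition 1.** *Every source which is not extracted satisfies (T). In particular, $\mathbf G$ is trivial if at most one source satisfies (T).*

*Proof.* We work in the reduced system. Write $a\asymp a'$ if, for some $\Lambda$ and all large $x$, both $\mathbb P(a>\Lambda x)\le\Lambda\,\mathbb P(a'>x)$ and $\mathbb P(a'>\Lambda x)\le\Lambda\,\mathbb P(a>x)$. This is an equivalence relation. Lemma 1, applied to $\mathbf G$ and to $\mathbf G^{-1}=\mathbf G^{\mathsf T}$, shows that

$$G_{ji}\ne0\quad\Longrightarrow\quad\pm s_i\asymp\pm\operatorname{sign}(G_{ji})\,y_j. \tag{2}$$

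Fix $i$, and take $j\ne j'$ with $G_{ji}G_{j'i}\ne0$. Rows $j$ and $j'$ are orthogonal, so there is $i'$ with $G_{ji}G_{j'i}G_{ji'}G_{j'i'}<0$. Applying (2) along the cycle $s_i,y_j,s_{i'},y_{j'},s_i$ gives $s_i\asymp-s_i$. It follows that $|y_j|\asymp s_i$ and $|y_{j'}|\asymp-s_i$.

Put $\rho(x)=\mathbb P(s_i>x)\mathbb P(s_i<-x)$. By (1), $\mathbb P(|s_i|>\Lambda x)\le\Lambda\rho(x)$ for some $\Lambda$ and all large $x$. Using this twice,

$$\mathbb P(|s_i|>\Lambda^2x)\le\Lambda\,\mathbb P(|s_i|>\Lambda x)^2\le\Lambda^3\rho(x)^2\le\rho(x)$$

for large $x$, which is (T). The last claim holds because a non-empty reduced system has at least two sources. □

*Remark 1.* If at most one source satisfies (T), the sum of the pairwise mutual informations of the outputs therefore vanishes, among invertible matrices, exactly at the trivial ones.

### 3.3 Influence of the number of sources

The dimension in Theorem 1(ii) cannot be bounded independently of $\mu$.

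**Proposition 2.** *If $s_i$ is not extracted and $0<\alpha<2/\log_2N$, then $\mathbb P(|s_i|>x)\le\exp(-x^\alpha)$ for all large $x$.*

*Proof.* Put $\alpha_0=2/\log_2N$. Let $1>\lambda_1\ge\lambda_2>0$ be the two largest absolute values in a row or a column of the reduced system. Then $\lambda_1^2+(N-1)\lambda_2^2\ge1$. The convex function $(1-w)^{2/\alpha_0}+(N-1)w^{2/\alpha_0}$ equals $1$ at $w=0$ and at $w=1/2$. Evaluating it at $w=\lambda_2^{\alpha_0}$ shows that $\lambda_1^{\alpha_0}+\lambda_2^{\alpha_0}<1$ is impossible.

Fix $\alpha'\in(\alpha,\alpha_0)$. For large $x$, each row and column thus satisfies $(\lambda_1x-D)^{\alpha'}+(\lambda_2x-D)^{\alpha'}\ge x^{\alpha'}$. Define $M$ as in Lemma 2 for the reduced system, and put $h=-\log(2M)$. Applying (1) to the variable which attains $M(x)$ gives

$$h(x)\ge h(\lambda_1x-D)+h(\lambda_2x-D).$$

For small $c>0$, the bound $h(x)\ge cx^{\alpha'}$ holds on a long initial interval where $h\ge1$. The two inequalities propagate it to all larger $x$. □

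For example, a source with density proportional to $\exp(-|x|^{1/2})$ is extracted whenever $N\le15$.

## 4 Specific sources for which pairwise independence is not sufficient

For some laws, three identically distributed sources are enough.

**Proposition 3.** *Let $N\ge3$ and $\mathbf G=\mathbf I-\frac2N\mathbf 1\mathbf 1^{\mathsf T}$. Let $\mu$ be either uniform on $[-\frac12,\frac12]$, or the empirical law of a non-zero list $a_1,\dots,a_N$ which is symmetric about $0$. There is a pairwise independent vector $\mathbf s$ with marginals $\mu$ such that $\mathbf G\mathbf s$ has the same law as $\mathbf s$.*

*Proof.* With probability $1/N$, let $\mathbf s=a_m\mathbf 1$ with $m$ uniform. Otherwise, let $\mathbf s$ be a uniform permutation of the list. Two given components receive each ordered pair of labels with probability $1/N^2$, so they are independent. The matrix $\mathbf G$ fixes the permutations, whose sum is zero, and changes the sign of the constant vectors. It therefore preserves the law of $\mathbf s$.

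For the uniform law, take $a_m=m-(N+1)/2$ and form $\sum_{r\ge1}N^{-r}\mathbf s^{(r)}$ from independent copies of $\mathbf s$. □

The list $(1,1,-1,-1)$ gives the example of [4, Section 3.2].

## 5 Construction for a general law

We now prove Theorem 1(ii). We first build a nearly Gaussian measure whose pair marginals are products up to an error $o(N^{-2})$. We then remove the error by an iteration which acts on each pair. The pairs number fewer than $N^2$, so the total correction is small enough to preserve positivity.

### 5.1 Notations

We may assume that $a\sim\mu$ has zero mean and unit variance. Indeed, with $T(x)\triangleq\mathbb P(|a|>x)$, condition (T) gives $T(\Lambda x)\le T(x)^2$, and hence $T(x)\le\exp(-x^c)$, for large $x$. The third and fourth cumulants of $a$ are $\kappa_3$ and $\kappa_4$. Positive constants $c,C$ depend only on $\mu$, and $N$ is large.

If $\mu$ is unbounded, (T) forces both tails to be unbounded. For large $r$, we then have

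$$\text{the density of }\mu\text{ is at least }T(\Lambda^2r)\text{ on }\{x_0<|x|\le r\}. \tag{3}$$

To see this, note that (T) gives $\mathbb P(r<\pm a\le\Lambda r)\ge\frac12\mathbb P(\pm a>r)\ge\frac12T(\Lambda r)$. By monotonicity, the density is at least $T(\Lambda r)/(2\Lambda r)\ge T(\Lambda r)^2\ge T(\Lambda^2r)$.

Let $N=2^n$, with indices in $\{0,1\}^n$, and let $H_{ij}=(-1)^{i\cdot j}/\sqrt N$. We take $\mathbf y=\mathbf H\mathbf s$, and the prescribed source is $s_0=N^{-1/2}\sum_jy_j$.

A *coordinate* is one of the $2N$ linear forms $s_i,y_j$ on $\mathbb R^N$. It is *auxiliary* if it is not $s_0$. A *pair* consists of two sources or of two outputs. The marginals of a measure $m$ on a coordinate $k$ and on a pair $I$ are $m_k$ and $m_I$. A signed measure is *flat* if all its moments of degree at most four, including its mass, vanish.

Set

$$R=\log N,\qquad L=N^{1/20},\qquad p=\exp(-R^{3/2}).$$

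A quantity is *negligible*, and is written $\varepsilon_N$, if it is smaller than every fixed power of $1/N$. Let $\gamma$ be the standard Gaussian density. For an auxiliary coordinate $k$, define

$$g_k=\gamma(x)\mathbf 1_{|x|\le2R}\,dx,\qquad\pi_k=\frac pL\,T(|x|/L)\,dx.$$

For $k=s_0$, let $g_k$ and $\pi_k$ be the restrictions of $\mu$ to $[-L,L]$ and to its complement. Errors will be measured against the weights

$$\omega_k=g_k+N\pi_k,\qquad\omega_I=\omega_k\otimes\omega_l\quad\text{for }I=\{k,l\}.$$

The notation $m=O(\eta)\omega_I$ means $|m|\le C\eta\,\omega_I$. The mass and each absolute moment of $\pi_k$ are negligible, and those of $\omega_k$ are bounded.

The *box* of $I$ is the support of $g_I\triangleq g_k\otimes g_l$. Densities on a box are taken with respect to Lebesgue measure for auxiliary coordinates and to $g_{s_0}$ for $s_0$. For auxiliary $k$, the density of $\pi_k$ is at least $cp/L$ on $[-3R,3R]$. Therefore

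$$\text{a measure on the box with density at most }e^{-cR^2}\text{ is }O(\varepsilon_N)\omega_I. \tag{4}$$

### 5.2 An approximate solution

#### 5.2.1 Cancellation of the low-order cross-cumulants

Put $b=N^{-1/7}$, $v=1-b^2$ and

$$\alpha_3=\frac{\kappa_3\sqrt N}{N-2},\qquad\alpha_4=\frac{\kappa_4N}{(N-2)(N-4)}.$$

There is a centered variable $V$ with $|V|\le Cb$, variance $b^2$, third and fourth cumulants $\alpha_3,\alpha_4$, and zero cumulants of orders $5$ to $11$. Indeed, the required first eleven moments of $V/b$ tend to the Gaussian ones. They are obtained by slightly changing the positive weights of the twelve-point Gauss–Hermite rule. Thus

$$\log\mathbb Ee^{zV}=\tfrac12b^2z^2+\tfrac16\alpha_3z^3+\tfrac1{24}\alpha_4z^4+\psi(z),$$

where $\psi$ is analytic and $|\psi(z)|\le C|bz|^{12}$ for $|bz|\le c$.

Let $\mathbf V$ have $N$ independent components distributed as $V$, and let $\mathbf W$ be standard Gaussian. The variables $a,\mathbf V,\mathbf W$ are independent. With $\Pi$ the orthogonal projection onto $\{s_0=0\}$, define

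$$\boldsymbol\xi=\sqrt v\,\mathbf W+\mathbf H\mathbf V,\qquad\mathbf Z=a\,\mathbf e_0+\Pi\boldsymbol\xi.$$

We also need the polynomials

$$Q(\mathbf t)=-\frac{\alpha_4}N\Big(\sum_it_i^4+3\sum_{i\ne i'}t_i^2t_{i'}^2\Big),$$

$$f(\mathbf W)=-\frac{\alpha_4}{24v^2N}\Big(\sum_i\mathrm{He}_4(W_i)+3\sum_{i\ne i'}\mathrm{He}_2(W_i)\mathrm{He}_2(W_{i'})\Big).$$

Here the sums exclude the index $0$, and $\mathrm{He}_r$ is the monic Hermite polynomial. Let $P^*$ be the signed measure of mass one given by $P^*(S)=\mathbb E\{(1+f(\mathbf W))\mathbf 1_S(\mathbf Z)\}$.

**Lemma 3.** *For every pair $I=\{k,l\}$, the measure $P^*_I-P^*_k\otimes P^*_l$ is flat.*

*Proof.* The weight $1+f$ multiplies the characteristic function of $\mathbf Z$ by $1+Q/24$. Put $\mathbf u=\mathbf H\mathbf t$ and $\bar u=t_0/\sqrt N$. Under $P^*$, the cumulants of $\langle\mathbf t,\mathbf s\rangle$ of orders two, three and four are

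$$\|\mathbf t\|^2,\qquad\kappa_3t_0^3+\alpha_3\sum_j(u_j-\bar u)^3,\qquad\kappa_4t_0^4+\alpha_4\sum_j(u_j-\bar u)^4+Q(\mathbf t).$$

We must check that their restrictions to a pair have no mixed term. This is immediate for $\{s_0,s_i\}$. For two auxiliary sources, the four sign patterns in $u_j=(\pm t_i\pm t_{i'})/\sqrt N$ are equally frequent, and the last two cumulants vanish.

For two outputs with coefficients $u_1,u_2$, put $\sigma=u_1+u_2$ and $\sigma_r=u_1^r+u_2^r$. Then $t_0=\sigma/\sqrt N$ and

$$\sum_j(u_j-\bar u)^3=\sigma_3-\frac{3\sigma\sigma_2}N+\frac{2\sigma^3}{N^2},\qquad\sum_j(u_j-\bar u)^4=\sigma_4-\frac{4\sigma\sigma_3}N+\frac{6\sigma^2\sigma_2}{N^2}-\frac{3\sigma^4}{N^3},$$

$$\sum_{i\ne0}t_i^2=\sigma_2-\frac{\sigma^2}N,\qquad\sum_{i\ne0}t_i^4=\frac{\sigma_4+6u_1^2u_2^2}N-\frac{\sigma^4}{N^2}.$$

The mixed parts of the third and fourth cumulants are therefore

$$(\sigma^3-\sigma_3)\Big(\frac{\kappa_3}{N^{3/2}}-\alpha_3\frac{N-2}{N^2}\Big),\qquad(\sigma^4-\sigma_4)\Big(\frac{\kappa_4}{N^2}-\alpha_4\frac{(N-2)(N-4)}{N^3}\Big).$$

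Both are zero. □

#### 5.2.2 Truncation

Call $\mathbf V$ *typical* if all entries of $\mathbf H\mathbf V$ are bounded by $bR$. By Hoeffding's inequality, this fails with probability at most $e^{-cR^2}$. Let $E$ be the event on which:

- $|a|\le L$ and $\mathbf V$ is typical,
- all auxiliary coordinates of $\mathbf Z$ lie in $[-2R,2R]$,
- $\big|\|\Pi\mathbf W\|^2-N\big|\le2N^{3/4}$.

On $E$ we have $|f|\le CN^{-1/2}$. Restricting the expectation which defines $P^*$ to $E$, and normalizing, thus gives a probability measure $P$. Its moments of degree at most four differ negligibly from those of $P^*$. We write $\beta_k\triangleq P_k$.

**Lemma 4.** *For every pair $I=\{k,l\}$,*

$$P_I=\beta_k\otimes\beta_l+O(N^{-9/4})\omega_I,\qquad\beta_k=(1+o(1))g_k+O(\varepsilon_N)\omega_k.$$

*Proof.* We first dispose of the truncation. Condition on $a\in[-L,L]$, on a typical $\mathbf V$, and on values of the pair in its box. This fixes at most two nearly orthonormal linear forms of $\mathbf W$ at values $O(R)$. Every other auxiliary coordinate is then Gaussian with mean $o(1)$ and variance at most one. Also, $\|\Pi\mathbf W\|^2$ is $O(R^2)$ plus a chi-square variable with $N-O(1)$ degrees of freedom. Hence $E$ fails with conditional probability at most $e^{-cR^2}$.

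Atypical $\mathbf V$ also contribute a density at most $e^{-cR^2}$, since the pair has a bounded density given $\mathbf V$. By the Cauchy–Schwarz inequality, the weight $1+f$ changes only the constant $c$ in these bounds. By (4), we may thus work on the box with $P^*$ restricted to $|a|\le L$. For this measure, $s_0$ is independent of the other sources, so only auxiliary coordinates remain to be studied.

The Laplace transform of this measure is

$$F(\mathbf t)=\mathbb E\{e^{at_0};|a|\le L\}\ \exp\Big(\frac v2\sum_{i\ne0}t_i^2\Big)\prod_j\mathbb Ee^{(u_j-\bar u)V}\ \Big(1+\frac{Q(\mathbf t)}{24}\Big).$$

Restrict it to a pair, with complex coefficients $z$ such that $|z|\le2R^2$. Then $L|t_0|=o(1)$, and $\log F$ is the sum of three terms:

- the cumulant polynomial of degree four, which has no mixed term by Lemma 3;
- $\sum_j\psi(u_j-\bar u)$, which is $O(N^{-5})$ for two sources and $\psi(z_1)+\psi(z_2)+O(b^{12}R^C/N)$ for two outputs;
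- a remainder $O(N^{-5/2}R^C)$.

Consequently,

$$\log F(z)=\log F(z_1,0)+\log F(0,z_2)+O(N^{-5/2}R^C)=\tfrac12\,z\cdot z+o(1).$$

In dimension $d\le2$, the density at a point $x$ of the box is

$$(2\pi)^{-d}\int F(x+\mathrm i\theta)\,e^{-(x+\mathrm i\theta)\cdot x}\,d\theta. \tag{5}$$

The Gaussian factor gives $|F(x+\mathrm i\theta)|\le\exp(CR^2-|\theta|^2/4)$, so the range $|\theta|>R^2$ contributes at most $e^{-cR^4}$. For $z=x+\mathrm i\theta$, we also have $|e^{z\cdot z/2-z\cdot x}|=e^{-|x|^2/2-|\theta|^2/2}$. A difference $\eta\ge N^{-3}$ between two such log-Laplace transforms therefore produces a difference of densities at most $C\eta e^{-|x|^2/2}$. Both claims follow. □

**Lemma 5.** *Let $m$ be a signed measure carried by $\{s_0\in\operatorname{supp}\mu\}$, whose moments of degree at most four are bounded by $\eta$. There is a polynomial $q$, bounded by $N^C\eta$ on the support of $P$, such that $m-qP$ is flat.*

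*Proof.* It suffices to consider the monomials of degree at most four whose degree in $s_0$ is less than the cardinality of $\operatorname{supp}\mu$. There are $O(N^4)$ of them.

Given a typical $\mathbf V$, the law of $\mathbf Z$ is the product of $\mu$ and of nearly standard Gaussian laws. The change of basis between the monomials and the products of orthonormal polynomials has bounded entries in both directions. The Gram matrix of the monomials therefore has least eigenvalue at least $N^{-C}$.

The same is true under $P$, because restriction to $E$ changes the entries negligibly and $1+f\ge1/2$ on $E$. Solving the Gram system gives $q$. □

### 5.3 Prescribing the values of a pair

For each pair $I$ and each $x\in\operatorname{supp}\omega_I$, we define a probability measure $K_I(x)$ under which the pair equals $x$. We use the maximum norm for $x$, and call $x$ *small* if $|x|\le L^2$ and *large* otherwise. Large values occur only when $\mu$ is unbounded.

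Let $\Pi_I$ be the orthogonal projection onto the subspace where $s_0$ and the coordinates of $I$ vanish. Let $\boldsymbol\ell_I(x,a')$ be the shortest vector for which the pair equals $x$ and $s_0=a'$. Then $K_I(x)$ is the law of

$$\boldsymbol\ell_I(x,a')+\vartheta\,\Pi_I\boldsymbol\xi. \tag{6}$$

Here $\boldsymbol\xi$ is conditioned on the event that $\mathbf V$ is typical, all coordinates of $\Pi_I\mathbf W$ are bounded by $R$, and $\big|\|\Pi_I\mathbf W\|^2-N\big|\le N^{3/4}$. The variable $a'$ is independent of $\boldsymbol\xi$. Let $\mu^\circ$ be $\mu$ conditioned on $[-L,L]$, and let $\bar a$ be its mean. We choose $a'$ and $\vartheta$ as follows.

- **Two sources.** Take $\vartheta=1$. If $s_0\in I$, then $a'$ is the corresponding entry of $x$. Otherwise $a'\sim\mu^\circ$.
- **Two outputs, $x$ small.** Put $\delta=(x_1+x_2)/\sqrt N$. Take $\vartheta=1$, and give $a'$ the law $(1+\delta(a-\bar a))\mu^\circ(da)$. This is a probability measure because $L\delta=o(1)$.
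- **Two outputs, $x$ large.** Take $a'=\delta\pm(d+U)$, with a fair sign and an independent $U$ uniform on $(0,1)$. Here $d=0$ if $|\delta|\ge x_0+1$, and $d=2x_0+1$ otherwise, so that $|a'|>x_0$. Choose $\vartheta=1+O(1/N)$ so that, before conditioning, the outputs outside $I$ have unit variance.

For two outputs, the other outputs of $\boldsymbol\ell_I$ all equal $(a'-\delta)\sqrt N/(N-2)$. In every case, $a'\in\operatorname{supp}\mu$, and the auxiliary coordinates of $\boldsymbol\ell_I$ outside $I$ are linear in $(x,a')$ with coefficients $O(N^{-1/2})$.

For a signed measure $\nu$ on $\mathbb R^2$, write $K_I\nu=\int K_I(x)\,\nu(dx)$.

**Lemma 6.** *The following estimates hold uniformly.*

*(a) If $k\notin I$ is of the same kind (source or output) as the coordinates of $I$, then $K_I(x)_k=\beta_k+O(N^{-5/4})\omega_k$.*

*(b) If the pair $J$ has no coordinate in common with $I$ and $|\nu|\le\omega_I$, then $(K_I\nu)_J=O(|\nu|(\mathbb R^2)+\varepsilon_N)\omega_J$. If $\nu$ is also flat, then $(K_I\nu)_J=O(N^{-9/4})\omega_J$.*

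*(c) If $\nu$ is flat and $|\nu|\le\omega_I$, the moments of $K_I\nu$ of degree at most four are negligible.*

*(d) $K_Ig_I\le CP$.*

*Proof.* The marginals in (a) are carried by their boxes, and so are those in (b) for small $x$. On these boxes, the conditioning in (6) changes densities by at most $e^{-cR^2}$. This follows as in Lemma 4, once we note that the density itself is that small where an observed coordinate of $\Pi_I\mathbf W$ exceeds $R$. By (4), we may drop any part of the conditioning in these cases.

*(a)* For $k=s_0$, both laws equal $\mu^\circ$ up to a negligible relative error. For an auxiliary source, both log-Laplace transforms, taken as in Lemma 4, are $z^2/2+O(N^{-2}R^C)$ for $|z|\le2R^2$.

Let $k$ be an output and $x$ be small. Then $a'-\delta$ has negligible mean, variance $1+O(|\delta|+\varepsilon_N)$ and bounded third absolute moment. The variance of coordinate $k$ is

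$$\frac{N}{(N-2)^2}\operatorname{Var}\{a'\}+\frac{N-3}{N-2}=1+O(N^{-7/5}).$$

For large $x$, the variable $a'-\delta$ is centered and bounded, and coordinate $k$ has variance exactly one. In both cases, its log-Laplace transform is

$$\tfrac12z^2+\tfrac16\alpha_3z^3+\tfrac1{24}\alpha_4z^4+O(N^{-7/5}R^C).$$

The same expansion holds for the marginal of $F$. Formula (5) gives (a).

*(b), small $x$.* Fix $a'$ and a typical $\mathbf V$. The auxiliary coordinates of $J$ are Gaussian, with covariance $\mathbf I+O(b^2)$ and mean $o(1/R)$. The mean is affine in $x$ with coefficients $O(N^{-1/2})$. The factor $1+\delta(a-\bar a)$, when present, is bounded by $2$ and is affine in $x$ with coefficients $O(LN^{-1/2})$.

On the box of $J$, the density of $K_I(x)_J$ is therefore at most $C$ times that of $g_J$. Its derivatives of order $r\le5$ in $x$ are at most $CLR^rN^{-r/2}$ times that of $g_J$. The first bound gives the contribution $O(|\nu|(\mathbb R^2))\omega_J$.

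If $\nu$ is flat, expand the density in $x$ to order four at $0$. The Taylor polynomial has zero integral against $\nu$. Its integral over large $x$ is a negligible multiple of $g_J$, and hence so is its integral over small $x$. The remainder contributes at most

$$CLR^5N^{-5/2}\Big(\int|x|^5\,\omega_I(dx)\Big)g_J\le N^{-9/4}g_J.$$

*(b), large $x$.* It remains to prove that

$$\int_{|x|>L^2}K_I(x)_J\ \omega_I(dx)=O(\varepsilon_N)\omega_J. \tag{7}$$

If $I$ and $J$ both consist of sources, then $K_I(x)_J$ does not depend on $x$ and (7) is clear. Otherwise, $K_I(x)_J$ has a bounded Lebesgue density and is carried by $\{|z|\le2R+2|x|/\sqrt N\}$. If $s_0\in J$, it is also carried by $\{|s_0|>x_0\}$.

Fix such a point $z$, and put $r=\max(|z|,4R)$ and $\rho=rL/(4R)$. Only values with $|x|\ge L\rho$ contribute at $z$. Since $\int_\rho^\infty T\le T(\rho)^{1/2}$, their $\omega_I$-measure is at most $CN\,T(\rho)^{1/2}$. Iterating $T(\Lambda x)\le T(x)^2$ gives

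$$T(\rho)\le T(\Lambda^2r)^{N^c}.$$

By (3) and the definition of $\pi_k$, the Lebesgue density of $\omega_J$ at $z$ is at least $(p/L)^2T(\Lambda^2r)^2$. The ratio of the two densities is thus at most $CN(L/p)^2T(\Lambda^2r)^{N^c/2-2}$. This is negligible uniformly in $z$, which proves (7).

*(c)* For small $x$, each moment of (6) of degree at most four is a polynomial in $x$ with coefficients at most $N^C$. Its degree is at most four. Indeed, the terms of degree four in $x$ do not involve the random variable $a'$, and $a-\bar a$ has zero mean under $\mu^\circ$, so the factor $1+\delta(a-\bar a)$ creates no term of degree five. This polynomial has zero integral against $\nu$. For large $x$, both the polynomial and the actual moment are at most $N^C|x|^4$, and their integrals are negligible.

*(d)* We have $\mathbf Z=\boldsymbol\ell_I(\mathbf Z_I,a)+\Pi_I\boldsymbol\xi$. Given a typical $\mathbf V$, the vector $\Pi_I\mathbf W$ is independent of $(a,\mathbf Z_I)$. Given also $a\in[-L,L]$, the auxiliary coordinates of $I$ have, on the box, a density at least $c$ times the standard Gaussian one.

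In $K_Ig_I$, the law of $a'$ is at most $2\mu^\circ$, and the conditioning event has probability $1-o(1)$. That event also forces $E$, since $\|(\Pi-\Pi_I)\mathbf W\|=O(R)$ when the pair lies in its box. As $1+f\ge1/2$ on $E$, we obtain (d). □

### 5.4 An exact solution

#### 5.4.1 Target marginals

Put $\tau_{s_0}=\mu$. For an auxiliary coordinate, put $\tau_k=\beta_k+\pi_k+\chi_k$. Here $\chi_k$ has a polynomial density of degree at most four on $[-1,1]$, chosen so that $\tau_k-P^*_k$ is flat. Its coefficients are negligible. In all cases,

$$\tau_k=\beta_k+\pi_k+O(\varepsilon_N)\omega_k.$$

We seek a positive measure with pair marginals $\tau_I\triangleq\tau_k\otimes\tau_l$.

#### 5.4.2 Addition of the tails

For $I=\{k,l\}$, define the positive measures

$$\phi_I=\pi_k\otimes\pi_l+\frac{\pi_k\otimes\beta_l+\beta_k\otimes\pi_l}{N-1},\qquad P'=P+\sum_IK_I\phi_I.$$

Lemma 4 gives $\omega_k\le C(\beta_k+N\pi_k)$, and hence $\omega_I\le g_I+CN^2\phi_I$. By Lemma 6(d),

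$$\sum_IK_I\omega_I\le CN^2P'. \tag{8}$$

Consider the marginal of $P'$ on $J=\{k,l\}$. The pair $I=J$ contributes $\phi_J$. By Lemma 6(a), the $N-2$ other pairs containing $k$ contribute

$$\frac{N-2}{N-1}\,\pi_k\otimes\beta_l+O(N^{-5/4})\,\pi_k\otimes\omega_l+O(\varepsilon_N)\omega_J,$$

and similarly for $l$. By Lemma 6(b), all remaining pairs contribute $O(\varepsilon_N)\omega_J$. Since $\pi_k\le\omega_k/N$, Lemma 4 yields

$$P'_J=\tau_J+O(N^{-9/4})\omega_J. \tag{9}$$

The moments of $P'-P^*$ of degree at most four are negligible. Lemma 5 provides a polynomial $q_0$, negligible on the support of $P$, such that $P''=P'-q_0P$ has the same such moments as $P^*$. By Lemma 3, each $\tau_J-P''_J$ is flat. Estimate (9) still holds for $P''$.

#### 5.4.3 Iterative correction

Let $\mathcal E$ be the space of families $\nu=(\nu_I)$ of flat signed measures such that the marginal $\nu_k$ is the same for all pairs $I$ containing $k$. Let $\|\nu\|$ be the least $\eta$ such that $|\nu_I|\le\eta\,\omega_I$ for all $I$. The family $\nu^{(0)}_I=\tau_I-P''_I$ belongs to $\mathcal E$, and $\|\nu^{(0)}\|\le CN^{-9/4}$.

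For $\nu\in\mathcal E$ of finite norm, we use a variant of Hoeffding's decomposition [14]:

$$\tilde\nu_I=\nu_I-\frac{N-2}{N-1}\,(\nu_k\otimes\beta_l+\beta_k\otimes\nu_l).$$

This measure is flat and is bounded by $C\|\nu\|\omega_I$. Its marginal on $k$ is $\nu_k/(N-1)$.

Consider the marginal of $\sum_IK_I\tilde\nu_I$ on $J=\{k,l\}$. The pair $I=J$ gives $\tilde\nu_J$. By Lemma 6(a), the pairs sharing one coordinate with $J$ give

$$\frac{N-2}{N-1}\,(\nu_k\otimes\beta_l+\beta_k\otimes\nu_l)+O(N\cdot N^{-5/4}\|\nu\|)\omega_J.$$

By Lemma 6(b), the other pairs give $O(N^2\cdot N^{-9/4}\|\nu\|)\omega_J$. The total is $\nu_J+O(N^{-1/4}\|\nu\|)\omega_J$.

By Lemmas 6(c) and 5, we can make $\sum_IK_I\tilde\nu_I$ flat by subtracting a measure bounded by $\varepsilon_N\|\nu\|P$. Call the result $\mathcal S\nu$. The family $\nu'_J=\nu_J-(\mathcal S\nu)_J$ belongs to $\mathcal E$. With (8), we obtain

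$$\|\nu'\|\le CN^{-1/4}\|\nu\|\le\tfrac12\|\nu\|,\qquad|\mathcal S\nu|\le CN^2\|\nu\|\,P'. \tag{10}$$

*Proof of Theorem 1(ii).* Set $\nu^{(r+1)}=(\nu^{(r)})'$ and

$$P^\infty=P''+\sum_{r\ge0}\mathcal S\nu^{(r)}.$$

By (10), the series converges in total variation and $|P^\infty-P'|\le CN^{-1/4}P'$. Hence $P^\infty$ is positive for large $N$. Its marginal on each pair $J$ is $\tau_J-\lim_r\nu^{(r)}_J=\tau_J$.

Under the probability measure $P^\infty$, both $\mathbf s$ and $\mathbf H\mathbf s$ are therefore pairwise independent, and $s_0$ has law $\mu$. Every auxiliary source has zero mean, unit variance and a density at least $cp/L$ on $(2R,3R)$, so it is not Gaussian. □

## 6 Conclusion

Under mutual independence, a source is guaranteed to be recovered exactly when it is non-Gaussian. Under pairwise independence, and for laws with monotone tails, we have shown that the guarantee holds exactly when (T) fails. The failure observed in [4] for binary signals thus extends to every bounded law and to common ICA models such as the Laplace and logistic laws. It cannot occur for a source with a power-law tail, or for a source which is unbounded on one side only.

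These results concern exact identifiability and give no finite-sample guarantee. In Theorem 1(ii), the other sources are chosen by the construction, and we do not know for which laws, beyond those of Section 4, they can all be given the law $\mu$. The converse also remains open for laws whose tails are not monotone.
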